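\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{{\cal T}}
\newcommand{\Tb}{\overline{\cal T}}
\newcommand{\M}{{\cal M}}
\newcommand{\KL}{{\cal D}}
\newcommand{\one}{{\bf 1}}
\newcommand{\si}{\sigma_Y^{irr}}
\newcommand{\sa}{\overline\sigma_Y}

\begin{document}

\title{Forward plus backward transfer entropy in stationary Markov systems:\\ a sum rule and the cost of an invisible influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The second law of Ch\'etrite, Rosinberg, Sagawa and Tarjus involves the difference $\T-\T^\dag$ of the forward and backward transfer entropy rates from a subsystem $X$ to a subsystem $Y$. We ask what their sum measures, for a stationary Markov pair whose variables are even under time reversal. We show that $\T+\T^\dag$ is the irreversible entropy production of $Y$, up to an explicit functional of the law of $Y$ alone. This identity holds for finite bipartite jump processes. It also holds for diffusions with correlated noises, under mild regularity conditions, when the noise strength of $Y$ does not depend on $X$. Consequently, the mutual information rate of such a pair, if bipartite, is fixed by the total dissipation and the two marginal laws. With simultaneous jumps the identity fails, but an inequality with optimal coefficients survives. It gives the price of an influence that leaves $Y$ exactly Markovian: among finite jump processes, the infimum of the hidden entropy production is $\T+\T^\dag$. A sampled-time version of this lower bound holds on arbitrary standard Borel state spaces.
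\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An experiment on a molecular or cellular system usually follows one variable $Y$, while other degrees of freedom $X$ act on it unseen. Two quantities then appear to be out of reach. One is the dissipation, since coarse graining hides part of it~\cite{E2012}. The other is the transfer entropy (TE) rate $\T$ from $X$ to $Y$~\cite{S2000}, whose definition involves the hidden variable. Many different hidden models generate exactly the same process $Y$, and they disagree on both quantities.

Ch\'etrite, Rosinberg, Sagawa and Tarjus~\cite{CRST} developed information thermodynamics for pairs $(X,Y)$ that are not bipartite. They made use of the backward TE rate $\T^\dag$, introduced in discrete time by Ito~\cite{I2016}, and found that the difference $\T-\T^\dag$ takes the place of the learning rate in the second law for diffusions. They also met cases in which a subsystem is influenced by its partner and is nevertheless Markovian by itself. This happens exactly for special Ornstein-Uhlenbeck processes, and approximately in a model of {\it E.~coli} metabolism. We call such an influence {\it invisible}, because no recording of $Y$ can distinguish it from the absence of any influence.

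Two questions follow. Does the {\it sum} $\T+\T^\dag$ also have a thermodynamic meaning? And what does it cost to keep an influence invisible? We consider stationary Markov pairs with even variables and obtain the following answers. The notation is collected in Table~\ref{Tab}.

1) For finite bipartite jump processes, and for diffusions with correlated noises whose block $D_{YY}$ does not depend on $x$ (the precise class is defined in Sec.~\ref{sec:classes}),
\begin{equation}
\label{Main}
\si=\T+\T^\dag+\Phi[Y]\ ,\qquad\mbox{or equivalently}\qquad \sigma_Y=2\T+\Phi[Y]\ .
\end{equation}
Here $\Phi[Y]$ is an explicit functional of the law of $Y$. All hidden models of a given signal in these classes therefore agree on $\sigma_Y-2\T$.

2) For finite jump processes with simultaneous jumps, the identity is replaced by $\si\ge\T+\T^\dag+\Phi_1[Y]$, with a simpler functional $\Phi_1$. Whatever the signal, the coefficients of $\T$ and $\T^\dag$ cannot be increased. Equation~(\ref{Main}) itself can fail by an arbitrarily large amount.

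3) If $Y$ is Markovian, both functionals reduce to the apparent entropy production $\sa$. Among finite jump processes that reproduce a given Markovian $Y$ with prescribed $\T$ and $\T^\dag$, the infimum of the total entropy production is exactly $\sa+\T+\T^\dag$. At finite sampling time the lower bound holds for every stationary Markov pair on a standard Borel space.

4) For bipartite pairs to which Eq.~(\ref{Main}) applies in both directions, the rate $\dot I$ of mutual information between the trajectories obeys $\sigma=2\dot I+\Phi[X]+\Phi[Y]$. At equilibrium it is determined by two separate recordings.

5) For two-state renewal signals we obtain a closed-form lower bound on the dissipation of all finite hidden models. On the benchmark family of Ref.~\cite{A2026} it lies within a factor $3$ of the optimum. The bounds tabulated there leave factors of $27$ to $58$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
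\begin{tabular}{|c|l|c|}
\hline
{\bf Symbol} & {\bf Meaning} & {\bf Fixed by the law of $Y$}\\
\hline
$\T,\ \T^\dag$ & Forward and backward TE rates from $X$ to $Y$ & no\\
$\Tb,\ \Tb^\dag$ & Their single-time-step versions & no\\
$\sigma$ & Total entropy production (EP) rate & no\\
$\si$ & Irreversible EP rate of $Y$ & no\\
$\sigma_Y$ & $\si+\T-\T^\dag$ (entropy flow of $Y$, see Sec.~\ref{sec:EP}) & no\\
\hline
$\sa$ & Apparent (coarse-grained) EP rate & yes\\
$\M$ & Memory rate, $\Tb-\T$ & yes\\
$\Phi[Y],\ \Phi_1[Y]$ & Functionals of Theorems~\ref{ThB}, \ref{ThJ} and \ref{ThD} & yes\\
\hline
\end{tabular}
\caption{Quantities used in this paper.}
\label{Tab}
\end{table}

Several earlier results are close to these. Burke and Rosenblatt~\cite{BR1958} showed that a Markovian function of a reversible chain is autonomous, which is the zero-dissipation case of result~3. The factor $2$ appears in the work of Hartich, Barato and Seifert~\cite{HBS2016}, who found that a bipartite sensor of maximal sensory capacity has efficiency at most $1/2$ (see also~\cite{MS2018}). That situation is the special case of an invisible influence in which $\T^\dag=0$. For Langevin dynamics, the variance sum rule~\cite{VSR} expresses the EP through the variance of the force and the short-time curvature of the displacement variance. The diffusive case of Eq.~(\ref{Main}) is an information-theoretic counterpart of that rule and rests on the same kind of quadratic identity. Cho and Jeong~\cite{CJ2026} relate the EP of a diffusion to a different quantity, the information between a displacement and its midpoint. To our knowledge, the sum rule for jump processes, the inequalities in results~2 and~3, their optimality, and the relation for $\dot I$ are new.

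Section~\ref{sec:setup} fixes the setting and recalls what we need from Ref.~\cite{CRST}. Jump processes are treated in Sec.~\ref{sec:jump} and diffusions in Sec.~\ref{sec:diff}. Section~\ref{sec:cost} deals with invisible influences, and Sec.~\ref{sec:app} contains results~4 and~5. Three longer proofs are placed in Appendices.

\section{Setup and reminder of known relations}
\label{sec:setup}

\subsection{Setup}
\label{sec:classes}

Throughout, ${\bf Z}_t=(X_t,Y_t)$, $t\in\mathbb R$, is a stationary Markov process with one-time law $P$. All variables are even under time reversal and $k_B=1$. Brackets denote expectations and $\KL(\cdot\Vert\cdot)$ is the relative entropy. We call ${\bf Z}$ a {\it realization} of the law of the process $Y$. A quantity is {\it observable} if it depends on this law only. Three classes of processes are considered.

({\bf J}) {\it Finite jump processes.} The state space is a finite set of pairs ${\bf z}=(x,y)$, and $Y$ takes at least two values. The chain is irreducible, and its rates satisfy $W({\bf z},{\bf z}')>0$ if and only if $W({\bf z}',{\bf z})>0$. This last condition only excludes an infinite EP. Simultaneous jumps are allowed.

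({\bf B}) {\it Finite bipartite jump processes.} These are the processes in ({\bf J}) whose state space is a product and in which no transition changes both $x$ and $y$.

({\bf D}) {\it Diffusions.} ${\bf Z}$ is an It\^o diffusion on $\mathbb R^n\times\mathbb R^m$ with drift $F$, diffusion matrix $D$ (noise covariance $2D$) and stationary current $J$. The block $D_{XY}$ need not vanish. The block $D_{YY}$ depends on $y$ only and is continuous and bounded, with bounded inverse. We assume that ${\bf Z}_{-t}$ is the diffusion with the same $D$ and with drift $F^*=F-2J/P$ (see~\cite{HP1986} for sufficient conditions), and that $F_Y$ and $F_Y^*$ are square integrable under $P$.

In class ({\bf J}) we split the generator $L$ into blocks indexed by the values of $Y$. The diagonal blocks are $L_{yy}$. For $y\ne y'$ the block $W_{yy'}$ has entries $W_{yy'}(x,x')=W((x,y),(x',y'))$. With $P_y$ the row vector $P(\cdot,y)$ and $\one$ the column of ones, we set
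\begin{equation}
\bar q_{yy'}=P_yW_{yy'}\one\ ,\qquad \bar w_{yy'}=\frac{\bar q_{yy'}}{P(y)}\ ,\qquad
\gamma_{yy'}(x,x')=\frac{P(x\vert y)W_{yy'}(x,x')}{\bar w_{yy'}}\ .
\end{equation}
These are the flux and the apparent rate of the jump $y\to y'$, and the joint law of the hidden states just before and just after it. Averages under $\gamma_{yy'}$ are written $\langle\cdot\rangle_{yy'}$. Sums over $y,y'$ run over the ordered pairs $y\neq y'$ with $\bar q_{yy'}>0$. In class ({\bf B}), $W_{yy'}$ is diagonal and we denote its entries by $w_{yy'}(x)$.

\subsection{Transfer entropy rates}

Unless arrows are shown, all TE rates are from $X$ to $Y$. For a stationary Markov pair they are~\cite{CRST}
\begin{align}
\T&=\lim_{h\to0^+}\frac1h I(X_0:Y_h\vert Y_{-\infty}^0)\ ,&
\Tb&=\lim_{h\to0^+}\frac1h I(X_0:Y_h\vert Y_0)\ ,\nonumber\\
\T^\dag&=\lim_{h\to0^+}\frac1h I(X_h:Y_0\vert Y_h^{\infty})\ ,&
\Tb^\dag&=\lim_{h\to0^+}\frac1h I(X_h:Y_0\vert Y_h)\ .
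\end{align}
We use the steady-state relation $\T-\T^\dag=\Tb-\Tb^\dag$ of Ref.~\cite{CRST}, Sec.~III\,C, which does not require a bipartite structure. Together with the chain rule, it gives
\begin{equation}
\label{Mem}
\Tb-\T=\Tb^\dag-\T^\dag=\M\ ,\qquad \M\equiv\lim_{h\to0^+}\frac1h I(Y_h:Y_{-\infty}^0\vert Y_0)\ .
\end{equation}
The memory rate $\M$ is observable and non-negative, and it vanishes if $Y$ is Markovian.

For a jump process, divide the two marginals of $\gamma_{yy'}$ by the stationary conditional laws:
\begin{equation}
\label{ab}
a_{yy'}(x)=\frac{\sum_{x'}\gamma_{yy'}(x,x')}{P(x\vert y)}=\frac{(W_{yy'}\one)(x)}{\bar w_{yy'}}\ ,\qquad
b_{yy'}(x')=\frac{\sum_{x}\gamma_{yy'}(x,x')}{P(x'\vert y')}=\frac{(P_yW_{yy'})(x')}{\bar q_{yy'}P(x'\vert y')}\ .
\end{equation}
The information $I(X_0:Y_h\vert Y_0)$ is the mean relative entropy of $P(X_0\vert Y_0,Y_h)$ with respect to $P(X_0\vert Y_0)$. The event $Y_h=Y_0$ contributes $O(h^2)$, and the event $(Y_0,Y_h)=(y,y')$ has probability $h\bar q_{yy'}+O(h^2)$. The same applies to the backward quantity, so that
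\begin{equation}
\label{TJ}
({\bf J})\qquad \Tb=\sum_{y,y'}\bar q_{yy'}\langle\ln a_{yy'}\rangle_{yy'}\ ,\qquad
\Tb^\dag=\sum_{y,y'}\bar q_{yy'}\langle\ln b_{yy'}\rangle_{yy'}\ .
\end{equation}
Moreover, $\M$ is the mean per unit time of $\ln(\widetilde w/\bar w)$ summed over the jumps of $Y$, where $\widetilde w$ is the jump rate conditioned on the past of $Y$~\cite{SPL2017}.

For a diffusion we write $u\cdot v=u^TD_{YY}(Y_0)^{-1}v$ and $\Vert u\Vert^2=u\cdot u$. Let $\overline F_Y=\langle F_Y({\bf Z}_0)\vert Y_0\rangle$ and $\widetilde F_Y=\langle F_Y({\bf Z}_0)\vert Y_{-\infty}^0\rangle$. Define $\overline F^*_Y$ and $\widetilde F^*_Y$ likewise, with the future in place of the past. The expressions obtained in Ref.~\cite{CRST}, Secs.~IV\,B and IV\,C, which we take as the definitions of the rates in this class, are
\begin{equation}
\label{TD}
({\bf D})\qquad \Tb=\frac14\bigl\langle\Vert F_Y-\overline F_Y\Vert^2\bigr\rangle\ ,\qquad
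\T=\frac14\bigl\langle\Vert F_Y-\widetilde F_Y\Vert^2\bigr\rangle\ .
\end{equation}
The starred drifts give $\Tb^\dag$ and $\T^\dag$. In particular, $\M=\frac14\langle\Vert\widetilde F_Y-\overline F_Y\Vert^2\rangle$.

\subsection{Entropy production and second law}
\label{sec:EP}

In class ({\bf J}) the total EP rate is $\sigma=\sum_{{\bf z}\ne{\bf z}'}P({\bf z})W({\bf z},{\bf z}')\ln[P({\bf z})W({\bf z},{\bf z}')/P({\bf z}')W({\bf z}',{\bf z})]$. The part carried by the transitions that change $y$ is $\si$, so that $\sigma\ge\si$. Explicitly,
\begin{align}
\label{EPJ}
({\bf J})\qquad&\si=\sa+\sum_{y,y'}\bar q_{yy'}\Bigl\langle\ln\frac{\gamma_{yy'}(x,x')}{\gamma_{y'y}(x',x)}\Bigr\rangle_{yy'}\ ,&
\sa&=\sum_{y,y'}\bar q_{yy'}\ln\frac{\bar w_{yy'}}{\bar w_{y'y}}\ ,\\
\label{EPD}
({\bf D})\qquad&\si=\bigl\langle\Vert J_Y/P\Vert^2\bigr\rangle=\frac14\bigl\langle\Vert F_Y-F_Y^*\Vert^2\bigr\rangle\ ,&
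\sa&=\frac14\bigl\langle\Vert\overline F_Y-\overline F^*_Y\Vert^2\bigr\rangle\ .
\end{align}
In Eq.~(\ref{EPJ}) we used $\sum\bar q_{yy'}\ln[P(y)/P(y')]=0$, which follows from stationarity. In all classes we define
\begin{equation}
\label{Bal}
\sigma_Y\equiv\si+\Tb-\Tb^\dag=\si+\T-\T^\dag\ .
\end{equation}
For a diffusion whose block $D_{XY}$ does not depend on $x$, $\sigma_Y$ is the entropy flow from $Y$ to its bath (Ref.~\cite{CRST}, Sec.~IV\,D). The inequality $\si\ge0$ is then the second law $\sigma_Y\ge\T-\T^\dag$ of that paper. In class ({\bf B}) one has $a_{yy'}/b_{yy'}=P(x\vert y')/P(x\vert y)$, and Eq.~(\ref{Bal}) again gives the usual entropy flow,
\begin{equation}
\label{Heat}
({\bf B})\qquad\sigma_Y=\sum_{y,y'}\bar q_{yy'}\Bigl\langle\ln\frac{w_{yy'}(x)}{w_{y'y}(x)}\Bigr\rangle_{yy'}\ .
\end{equation}
In the remaining cases $\sigma_Y$ is only a notation.

\section{Markov jump processes}
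\label{sec:jump}

\subsection{Back-and-forth statistics}

The probability density for $Y$ to visit $y_0,\dots,y_k$ in succession, with durations $t_0,\dots,t_k$, is
\begin{equation}
\label{Path}
({\bf J})\qquad p=P_{y_0}\,e^{t_0L_{y_0y_0}}\,W_{y_0y_1}\,e^{t_1L_{y_1y_1}}\cdots W_{y_{k-1}y_k}\,e^{t_kL_{y_ky_k}}\one\ .
\end{equation}
It is continuous on $[0,\infty)^{k+1}$. Its values are therefore observable even when some or all of the durations vanish. In particular, the numbers
\begin{equation}
\label{rho}
\rho^{(n)}_{yy'}=\frac{P_y(W_{yy'}W_{y'y})^nW_{yy'}\one}{\bar q_{yy'}(\bar w_{yy'}\bar w_{y'y})^n}\ ,\qquad n=0,1,2,\dots
\end{equation}
are observable. They compare the frequency of $2n+1$ rapid crossings of the link $yy'$ with the prediction of a Markov model with rates $\bar w$. If $Y$ is Markovian, they all equal $1$.

\subsection{Sum rule for bipartite processes}

A bipartite system that jumps from $y$ to $y'$ and immediately back returns to the same hidden state. Rapid crossings thus probe the quantity
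\begin{equation}
s_{yy'}(x)=\frac{w_{yy'}(x)\,w_{y'y}(x)}{\bar w_{yy'}\,\bar w_{y'y}}
\end{equation}
repeatedly at a fixed value of $x$.

\begin{theorem}
\label{ThB}
In class {\rm({\bf B})}, Eq.~(\ref{Main}) holds with
\begin{equation}
\Phi[Y]=\sa+2\M-{\cal R}\ ,\qquad {\cal R}=\sum_{y,y'}\bar q_{yy'}\langle\ln s_{yy'}\rangle_{yy'}\ .
\end{equation}
The functional $\Phi[Y]$ is observable, and it equals $\sa$ if $Y$ is Markovian.
\end{theorem}

\begin{proof}
For each allowed jump,
\begin{equation}
\label{Point}
\ln\frac{w_{yy'}(x)}{w_{y'y}(x)}=\ln\frac{\bar w_{yy'}}{\bar w_{y'y}}+2\ln\frac{w_{yy'}(x)}{\bar w_{yy'}}-\ln s_{yy'}(x)\ .
\end{equation}
Here $w_{yy'}/\bar w_{yy'}=a_{yy'}$. Averaging with the help of Eqs.~(\ref{TJ}) and~(\ref{Heat}) gives $\sigma_Y=\sa+2\Tb-{\cal R}$. Equations~(\ref{Mem}) and~(\ref{Bal}) turn this into Eq.~(\ref{Main}).

Since the blocks in Eq.~(\ref{rho}) are diagonal, $\rho^{(n)}_{yy'}=\langle s_{yy'}^n\rangle_{yy'}$ for every $n$. Under $\gamma_{yy'}$ the variable $s_{yy'}$ takes finitely many values, all positive. The largest is $\Lambda=\lim_n(\rho^{(n)}_{yy'})^{1/n}$. Expanding $\ln(s/\Lambda)$ in powers of $1-s/\Lambda\in[0,1)$ yields
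\begin{equation}
\label{Series}
\langle\ln s_{yy'}\rangle_{yy'}=\ln\Lambda-\sum_{k\ge1}\frac1k\sum_{n=0}^k\binom kn(-\Lambda)^{-n}\rho^{(n)}_{yy'}\ .
\end{equation}
Hence ${\cal R}$ is observable. It vanishes when all $\rho^{(n)}_{yy'}$ equal $1$.
\end{proof}

The invariance extends to fluctuations. Let $Q_t$ and ${\cal I}_t$ be the sums of $\ln[w_{yy'}(x)/w_{y'y}(x)]$ and $\ln[w_{yy'}(x)/\bar w_{yy'}]$ over the jumps of $Y$ in $[0,t]$. Their means are $t\sigma_Y$ and $t\Tb$.

\begin{corollary}
The joint law of the trajectory $Y_0^t$ and of $Q_t-2{\cal I}_t$ is the same for all realizations of $Y$ in class {\rm({\bf B})}.
\end{corollary}

\begin{proof}
In Eq.~(\ref{Path}), replace the $j$th jump matrix $W_{yy'}$ by $(W_{yy'}W_{y'y}/\bar w_{yy'}\bar w_{y'y})^{n_j}W_{yy'}$. Up to observable factors, the result is a path density with additional sojourns of zero duration, so it is observable. It also equals $p\,\langle\prod_js_j^{n_j}\vert Y_0^t\rangle$, where $s_j$ is the value of $s$ at the $j$th jump. These moments determine the conditional law of the bounded vector $(s_j)$. By Eq.~(\ref{Point}), $Q_t-2{\cal I}_t$ is a function of this vector and of $Y_0^t$.
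\end{proof}

\subsection{Inequality for non-bipartite processes}

With simultaneous jumps, a round trip of $Y$ may change the hidden state. The $\rho^{(n)}_{yy'}$ then need not be the moments of any distribution. The first of them still controls the entropy production.

\begin{theorem}
\label{ThJ}
In class {\rm({\bf J})},
\begin{equation}
\label{Ineq}
\sigma\ \ge\ \si\ \ge\ \T+\T^\dag+\Phi_1[Y]\ ,\qquad
\Phi_1[Y]=\sa+2\M-\sum_{y,y'}\bar q_{yy'}\ln\rho^{(1)}_{yy'}\ .
\end{equation}
The functional $\Phi_1[Y]$ is observable, and it equals $\sa$ if $Y$ is Markovian.
\end{theorem}

\begin{proof}
The laws $\gamma_{yy'}(x,x')$ and $\gamma_{y'y}(x',x)$ have the same support. On this support define
\begin{equation}
g_{yy'}(x,x')=\frac{b_{yy'}(x')\,\gamma_{y'y}(x',x)\,a_{yy'}(x)}{\gamma_{yy'}(x,x')}\ .
\end{equation}
Equations~(\ref{TJ}) and~(\ref{EPJ}) give
\begin{equation}
\si-\sa-\Tb-\Tb^\dag=-\sum_{y,y'}\bar q_{yy'}\langle\ln g_{yy'}\rangle_{yy'}\ .
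\end{equation}
By Eq.~(\ref{ab}), the mean of $g_{yy'}$ is
\begin{equation}
\langle g_{yy'}\rangle_{yy'}=\sum_{x,x'}\frac{(P_yW_{yy'})(x')}{\bar q_{yy'}P(x'\vert y')}\,
\frac{P(x'\vert y')W_{y'y}(x',x)}{\bar w_{y'y}}\,\frac{(W_{yy'}\one)(x)}{\bar w_{yy'}}=\rho^{(1)}_{yy'}\ .
\end{equation}
Jensen's inequality gives $\langle\ln g_{yy'}\rangle_{yy'}\le\ln\rho^{(1)}_{yy'}$, and Eq.~(\ref{Mem}) completes the proof.
\end{proof}

Under detailed balance this computation shows that $\rho^{(1)}_{yy'}\ge1$. It then reduces to a standard convexity proof of the Atkinson-Watterson-Moran inequality for walks of length three~\cite{AWM1960}. In class ({\bf B}) one has $g_{yy'}=s_{yy'}$, and so $\Phi_1[Y]\le\Phi[Y]$.

The sum rule itself does not extend to class ({\bf J}). Take a Markovian $Y$ and a hidden clock $x\in\mathbb Z_3$ which, at every jump of $Y$, moves by $+1$, $0$ or $-1$ with probabilities $1/2$, $1/4$ and $1/4$. Then $a_{yy'}=b_{yy'}=1$, so that $\T=\T^\dag=0$, whereas $\si-\sa=\frac14\ln2\sum\bar q_{yy'}>0$. A violation in the opposite direction is also possible.

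\begin{proposition}
\label{Prop}
There is a family of two-state processes $Y^\delta$, $0<\delta<\delta_0$, each having a realization in class {\rm({\bf B})}, such that $\Phi[Y^\delta]\to\infty$ as $\delta\to0$, while $Y^\delta$ also has a four-state realization in class {\rm({\bf J})} whose total EP stays bounded.
\end{proposition}

The proof is in Appendix~\ref{AppA}. By Theorem~\ref{ThB}, every realization in ({\bf B}) has $\sigma\ge\Phi[Y^\delta]$, however many hidden states it uses. Imposing a bipartite structure on a hidden model can therefore force an unbounded overestimate of the dissipation.

\section{Markov diffusion processes}
\label{sec:diff}

\subsection{Sum rule with correlated noises}

Unlike simultaneous jumps, correlated noises preserve the identity.

\begin{theorem}
\label{ThD}
In class {\rm({\bf D})}, Eq.~(\ref{Main}) holds with
\begin{equation}
\label{RD}
\Phi[Y]=\sa+2\M-{\cal R}\ ,\qquad
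{\cal R}=\lim_{h\to0^+}\frac1{2h^2}\Bigl\langle\bigl(Y_h-\langle Y_h\vert Y_0\rangle\bigr)\cdot\bigl(Y_{-h}-\langle Y_{-h}\vert Y_0\rangle\bigr)\Bigr\rangle\ .
\end{equation}
The limit exists, and $\Phi[Y]$ is observable. It equals $\sa$ if $Y$ is Markovian.
\end{theorem}

\begin{proof}
Let $f=F_Y-\overline F_Y$ and $f^*=F^*_Y-\overline F^*_Y$. Both have zero mean given $Y_0$, and the scalar product depends on $Y_0$ only. Equations~(\ref{TD}) and~(\ref{EPD}) therefore give
\begin{equation}
\label{Quad}
\si=\sa+\frac14\bigl\langle\Vert f-f^*\Vert^2\bigr\rangle=\sa+\Tb+\Tb^\dag-\frac12\langle f\cdot f^*\rangle\ .
\end{equation}

To identify the last term we use Nelson's forward and backward mean derivatives~\cite{N1967}. Set $\Delta_\pm=(Y_{\pm h}-Y_0)/h$. These variables are square integrable, and
\begin{equation}
\langle\Delta_+\vert{\bf Z}_0\rangle=\frac1h\int_0^hdt\,\langle F_Y({\bf Z}_t)\vert{\bf Z}_0\rangle\ .
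\end{equation}
The map $t\mapsto F_Y({\bf Z}_t)$ is continuous in $L^2$. Indeed, this is true for bounded continuous functions, and it extends to all of $L^2(P)$ by density and stationarity. Hence $\langle\Delta_+\vert{\bf Z}_0\rangle\to F_Y({\bf Z}_0)$ in $L^2$, and in the same way $\langle\Delta_-\vert{\bf Z}_0\rangle\to F^*_Y({\bf Z}_0)$.

Given ${\bf Z}_0$, the variables $\Delta_+$ and $\Delta_-$ are independent. The expression under the limit in Eq.~(\ref{RD}) is thus
\begin{equation}
\frac12\Bigl\langle\bigl(\langle\Delta_+\vert{\bf Z}_0\rangle-\langle\Delta_+\vert Y_0\rangle\bigr)\cdot\bigl(\langle\Delta_-\vert{\bf Z}_0\rangle-\langle\Delta_-\vert Y_0\rangle\bigr)\Bigr\rangle\ ,
\end{equation}
which tends to $\frac12\langle f\cdot f^*\rangle$. Equations~(\ref{Quad}), (\ref{Mem}) and~(\ref{Bal}) now give Eq.~(\ref{Main}).

The same convergence shows that $\overline F_Y$, $\overline F^*_Y$ and $\widetilde F_Y$ are the $L^2$ limits of $\langle\Delta_+\vert Y_0\rangle$, $\langle\Delta_-\vert Y_0\rangle$ and $\langle\Delta_+\vert Y_{-\infty}^0\rangle$. The matrix $D_{YY}$ is fixed by the quadratic variation of $Y$. So $\sa$, $\M$ and ${\cal R}$ are observable. If $Y$ is Markovian, then $\widetilde F_Y=\overline F_Y$, and $Y_h$ and $Y_{-h}$ are independent given $Y_0$. Hence $\M={\cal R}=0$.
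\end{proof}

\subsection{Stationary bi-dimensional Ornstein-Uhlenbeck process}

The closed formulas of Ref.~\cite{CRST} provide an independent check. Take $\dot{\bf Z}=-{\bf A}{\bf Z}+\boldsymbol\xi$, with indices $1$ for $X$ and $2$ for $Y$, and let $\omega_\pm$ be the eigenvalues of ${\bf A}=[a_{ij}]$. According to Sec.~V and Appendix~D of that paper,
\begin{equation}
2\T=r-a_{11}+\frac{D_{12}}{D_{22}}a_{21}\ ,\qquad
\sigma_Y=\frac{a_{21}[a_{21}D_{11}-a_{12}D_{22}+(a_{22}-a_{11})D_{12}]}{(a_{11}+a_{22})D_{22}}\ ,
\end{equation}
where $r=[a_{11}^2+(D_{11}a_{21}^2-2D_{12}a_{11}a_{21})/D_{22}]^{1/2}$. Subtracting, one finds $({\rm tr}\,{\bf A})(\sigma_Y-2\T)=r^2-r\,{\rm tr}\,{\bf A}+\det{\bf A}$, that is,
\begin{equation}
\sigma_Y-2\T=\frac{(r-\omega_+)(r-\omega_-)}{\omega_++\omega_-}\ .
\end{equation}
As predicted, the right-hand side can be read from the power spectrum of $Y$, which is $2D_{22}(\omega^2+r^2)/[(\omega^2+\omega_+^2)(\omega^2+\omega_-^2)]$. It vanishes exactly when $r=\omega_\pm$, the condition for $Y$ to be Markovian.

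This model also shows that $\M\ll\T$ does not make $\Phi[Y]-\sa$ negligible. For $a_{11}=a_{22}=1$, $a_{12}=a_{21}=c$ and $D$ the identity, one has $\Tb=c^2/4$ and $\M=c^4/16+O(c^6)$. Yet the system is at equilibrium, so that $\Phi[Y]=-2\T$. A near equality of $\T$ and $\Tb$, like the one reported in Ref.~\cite{CRST} for {\it E.~coli}, is therefore not enough to apply the results of the next section. One must also examine ${\cal R}$.

\section{Cost of an invisible influence}
\label{sec:cost}

\subsection{Lower bound}

Suppose that $Y$ is Markovian. Theorems~\ref{ThB}, \ref{ThJ} and~\ref{ThD} become
\begin{align}
\label{InvEq}
({\bf B}\mbox{ or }{\bf D})\qquad&\si=\sa+\T+\T^\dag\ ,\qquad\sigma_Y=\sa+2\T\ ,\\
\label{InvIneq}
({\bf J})\qquad&\si\ge\sa+\T+\T^\dag\ .
\end{align}
The standard coarse-graining bound~\cite{E2012} is $\si\ge\sa$, and the second law of Ref.~\cite{CRST} is $\si\ge0$. Equation~(\ref{InvEq}) gives the exact slack in both. When $\sigma_Y$ is the entropy flow to a bath at temperature $T$, each nat received by $Y$ is accompanied by an extra heat $2k_BT$. In particular, a Maxwell demon of this kind cannot extract heat through $Y$ while leaving it exactly Markovian.

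In class ({\bf B}) invisibility also fixes the form of the coupling. Consider a closed walk of $Y$ starting at $y_0$, and let $c(x)$ be the product of the ratios $w_{yy'}(x)/\bar w_{yy'}$ along it. Apply Eq.~(\ref{Path}) with zero durations to this walk, traversed once and then twice. This gives $\sum_xP(x\vert y_0)c(x)=\sum_xP(x\vert y_0)c(x)^2=1$, so $c\equiv1$. Since this holds for every closed walk, there is a positive function $\chi$ such that
\begin{equation}
\label{Doob}
w_{yy'}(x)=\bar w_{yy'}\,\frac{\chi(x,y')}{\chi(x,y)}\ .
\end{equation}
The hidden force must derive from a potential and be shared equally between the forward and backward rates. Then $s_{yy'}\equiv1$, and Eq.~(\ref{Point}) shows that the factor $2$ holds jump by jump.

The lower bound needs no assumption on the type of dynamics, and it does not require infinite time resolution.

\begin{theorem}
\label{ThG}
Let ${\bf Z}=(X,Y)$ be a stationary Markov process, in discrete or continuous time, on a standard Borel space. Suppose that the sampled sequence $(Y_{nh})_{n\in\mathbb Z}$ is Markovian for some $h>0$. Then, with all terms in $[0,\infty]$,
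\begin{equation}
\label{Gen}
\KL(P_{{\bf Z}_0{\bf Z}_h}\Vert P_{{\bf Z}_h{\bf Z}_0})\ \ge\ \KL(P_{Y_0Y_h}\Vert P_{Y_hY_0})+I(X_0:Y_h\vert Y_0)+I(X_h:Y_0\vert Y_h)\ .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{AppB}. By data processing, the left-hand side is at most the relative entropy between the trajectory ${\bf Z}_0^h$ and its time reversal, which is the entropy produced during $[0,h]$. The theorem covers, for instance, jump-diffusions and degenerate noises. For a reversible process it gives $I(X_0:Y_h\vert Y_0)=0$, which is the theorem of Burke and Rosenblatt~\cite{BR1958}.

\subsection{Optimality}

Conversely, each of the two rates can be raised at unit price, independently of the other and without any effect on the signal. Here $Y$ need not be Markovian.

\begin{theorem}
\label{ThO}
Let ${\bf Z}$ be in class {\rm({\bf J})}, and let $\tau,\tau^\dag\ge0$ and $\epsilon>0$. There is another realization of $Y$ in {\rm({\bf J})}, which is in {\rm({\bf B})} if ${\bf Z}$ is, whose rates are
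\begin{equation}
\T_{new}=\T+\tau\ ,\quad\T^\dag_{new}=\T^\dag+\tau^\dag\ ,\quad
\sigma^{irr}_{Y,new}=\si+\tau+\tau^\dag\ ,\quad\sigma_{new}\le\sigma+\tau+\tau^\dag+\epsilon\ .
\end{equation}
\end{theorem}

The construction adds two hidden bits and is given in Appendix~\ref{AppC}. Letting $\tau$ or $\tau^\dag$ grow shows that neither coefficient in Eq.~(\ref{Ineq}) can be increased, even for a single law of $Y$ and with $\Phi_1[Y]$ replaced by any finite constant. For a Markovian $Y$ we may start from a trivial $X$, for which $\T=\T^\dag=0$ and $\sigma=\sa$. Combining this with Eq.~(\ref{InvIneq}) gives the exact cost.

\begin{corollary}
Let $Y$ be an irreducible stationary Markov jump process on a finite set with at least two elements, with $\sa<\infty$. For all $\tau,\tau^\dag\ge0$,
\begin{equation}
\inf\bigl\{\sigma:\ {\bf Z}\mbox{ in {\rm({\bf J})} realizes }Y,\ \T=\tau,\ \T^\dag=\tau^\dag\bigr\}=\sa+\tau+\tau^\dag\ .
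\end{equation}
The infimum over class {\rm({\bf B})} has the same value.
\end{corollary}

Simultaneous jumps thus bring no saving when the influence is invisible, in contrast with Proposition~\ref{Prop}.

\section{Applications}
\label{sec:app}

\subsection{Mutual information rate from separate recordings}

For a bipartite pair, the growth rate $\dot I$ of $I(X_0^t:Y_0^t)$ equals $\T_{X\to Y}+\T_{Y\to X}$ (Ref.~\cite{CRST}, Sec.~II\,B), and the total EP rate is $\sigma=\sigma_X+\sigma_Y$. It is known that $\dot I$ is not bounded by $\sigma$~\cite{BHS2013}. Adding the sum rules for the two subsystems gives the exact relation between these rates.

\begin{corollary}
Suppose that ${\bf Z}$ is in class {\rm({\bf B})}, or that $D_{XY}=0$ and both $(X,Y)$ and $(Y,X)$ are in class {\rm({\bf D})}. Then
\begin{equation}
\sigma=2\dot I+\Phi[X]+\Phi[Y]\ .
\end{equation}
At equilibrium, $\dot I=-\frac12(\Phi[X]+\Phi[Y])$. If both marginals are Markovian, $\sigma=\overline\sigma_X+\sa+2\dot I$.
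\end{corollary}

At equilibrium, the information shared by two trajectories is thus determined by recordings of $X$ and $Y$ made in different experiments. The only joint knowledge required is that the pair belongs to one of these classes.

\subsection{Dissipation behind a two-state signal}

Since TE rates are non-negative, Theorem~\ref{ThJ} gives $\sigma\ge\Phi_1[Y]$ for every finite hidden model. This bound can be positive even when the signal is statistically reversible.

Let $Y\in\{0,1\}$ have independent dwell times, with continuous densities $\psi_0,\psi_1$ and means $\theta_0,\theta_1$. Both fluxes equal $\bar q=1/(\theta_0+\theta_1)$, the apparent rates are $1/\theta_y$, and $\sa=0$. In both directions, $\rho^{(1)}=\theta_0\psi_0(0)\,\theta_1\psi_1(0)$. The jump rate conditioned on the past is the hazard $\psi_y/\Psi_y$, where $\Psi_y(t)=\int_t^\infty\psi_y$. Since $\int\psi_y\ln\Psi_y=-1$, we get $\M=\bar q\sum_y[1+\int\psi_y\ln(\theta_y\psi_y)]$. Therefore
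\begin{equation}
\label{Dwell}
({\bf J})\qquad\sigma\ \ge\ \frac2{\theta_0+\theta_1}\sum_{y=0,1}\Bigl[1+\int_0^\infty dt\,\psi_y(t)\ln\frac{\psi_y(t)}{\psi_y(0)}\Bigr]
\ \ge\ -\frac{2\ln[\theta_0\psi_0(0)\,\theta_1\psi_1(0)]}{\theta_0+\theta_1}\ ,
\end{equation}
where the second inequality is $\M\ge0$.

Dwell times have been used before to detect and bound dissipation~\cite{Tu2008,SD2021}. Recently Aznagulov~\cite{A2026} proved a bound valid for finite hidden models of any size and tested it on the following signal. A walker on a three-state ring moves forward at rate $1$ and backward at rate $\kappa<1$, and $Y=0$ when it occupies one marked state. For $\kappa=1/20$, that work places the infimum of the EP over all finite realizations between $0.1025$ and $2.7362$.

For this signal $\psi_0$ is exponential, $\theta_0=1/(1+\kappa)$, $\theta_1=2/(1+\kappa)$ and $\psi_1(0)=2\kappa/(1+\kappa)$. The weaker form of Eq.~(\ref{Dwell}), and the EP of the ring itself, give
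\begin{equation}
\frac{2(1+\kappa)}3\ln\frac{(1+\kappa)^2}{4\kappa}\ \le\ \inf\sigma\ \le\ (1-\kappa)\ln\frac1\kappa\ .
\end{equation}
At $\kappa=1/20$ the lower bound exceeds $1.19$, more than eleven times the previous value. With $\kappa=e^{-2\zeta}$, the ratio of the upper to the lower bound is $3\zeta\tanh\zeta/(2\ln\cosh\zeta)$. It never exceeds $3$, because $2\ln\cosh\zeta-\zeta\tanh\zeta$ vanishes at $0$ and has derivative $\tanh\zeta-\zeta/\cosh^2\zeta\ge0$.

\section{Summary}

The difference of the forward and backward TE rates enters the second law for a subsystem. For finite bipartite jump processes and for the diffusions of class ({\bf D}), their sum gives the slack in that law, up to a term fixed by the statistics of the subsystem alone. The two ways of losing the bipartite structure have different effects: correlated noises preserve the identity, while simultaneous jumps reduce it to an inequality. When the subsystem is a finite Markov jump process, this inequality gives the exact cost $\T+\T^\dag$ of an invisible influence.

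We have not shown that the additive term $\Phi_1[Y]$ is optimal for a non-Markovian signal, and we have not treated variables that are odd under time reversal. Estimating $\Phi[Y]$ from finite data is also a separate problem, since Eq.~(\ref{Series}) involves arbitrarily many rapid crossings. The correction in $\Phi_1[Y]$ involves only three.

\appendix

\section{Proof of Proposition~\ref{Prop}}
\label{AppA}

Let $x\in\{1,2\}$ and $y\in\{0,1\}$. Define $Y^\delta$ by the bipartite generator with blocks
\begin{equation}
W_{01}=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
W_{10}=\begin{pmatrix}1&0\\0&\delta\end{pmatrix},\quad
L_{00}=G-W_{01},\quad L_{11}=G-W_{10},\quad
G=\frac12\begin{pmatrix}-1&1\\3&-3\end{pmatrix}.
\end{equation}
The chain is still irreducible at $\delta=0$, so its stationary law has a strictly positive limit. By Eq.~(\ref{Heat}), $\sigma_Y=[P(2,0)-\delta P(2,1)]\ln(1/\delta)$, which diverges as $\delta\to0$. On the other hand $\T\le\Tb$ stays bounded, by Eq.~(\ref{TJ}) and $a_{yy'}(x)\le1/P(x\vert y)$. Hence $\Phi[Y^\delta]=\sigma_Y-2\T\to\infty$.

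We now apply a similarity transformation, a standard device for aggregated Markov models~\cite{K1989}. Let $S$ be block diagonal with blocks
\begin{equation}
S_0=\frac12\begin{pmatrix}1&1\\-1&3\end{pmatrix},\qquad S_1=\frac14\begin{pmatrix}2&2\\-1&5\end{pmatrix},
\end{equation}
and let $L'=S^{-1}LS$. Since $S\one=\one$, the rows of $L'$ sum to zero. At $\delta=0$, with the states $(x,y)$ ordered as $(1,0),(2,0),(1,1),(2,1)$,
\begin{equation}
L'=\frac1{24}\begin{pmatrix}-60&36&21&3\\12&-36&3&21\\20&20&-53&13\\4&4&11&-19\end{pmatrix}.
\end{equation}
By continuity, for small $\delta$ the matrix $L'$ is a generator whose twelve rates are bounded above and bounded away from zero. Its EP is therefore bounded. The row vector $PS$ satisfies $(PS)L'=0$ and $PS\one=1$, so it is the stationary law. Finally, all factors $S_y$ cancel in Eq.~(\ref{Path}), so $L'$ realizes $Y^\delta$. \qed

\section{Proof of Theorem~\ref{ThG}}
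\label{AppB}

Set $h=1$. Let $\Pi$ and $\Pi^*$ be the laws of $({\bf Z}_0,{\bf Z}_1)$ and $({\bf Z}_1,{\bf Z}_0)$, and let $\overline\Pi$ and $\overline\Pi^*$ be their $Y$ marginals. We may assume that $\KL(\Pi\Vert\Pi^*)<\infty$. Then the density $\phi=d\overline\Pi/d\overline\Pi^*$ exists, and $\ln\phi$ is integrable under $\overline\Pi$.

In a continuous space the path $y,y',y,y'$ is typically a null event, so we first discretize. Fix a finite measurable partition of the state space of $Y$, and let $[y]$ be the cell containing $y$. For a cell $C$ and ${\bf z}=(x,y)$, define
\begin{equation}
a({\bf z},C)=\frac{P(Y_1\in C\vert{\bf Z}_0={\bf z})}{P(Y_1\in C\vert Y_0=y)}\ ,\qquad
b({\bf z},C)=\frac{P(Y_{-1}\in C\vert{\bf Z}_0={\bf z})}{P(Y_{-1}\in C\vert Y_0=y)}\ ,
\end{equation}
with the value $0$ when the denominator vanishes. We use the test function
\begin{equation}
H({\bf z},{\bf z}')=\phi(y,y')\,a({\bf z},[y'])\,b({\bf z}',[y])\ .
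\end{equation}
The partition is finite, so the logarithms of the last two factors are integrable under $\Pi$. By stationarity,
\begin{equation}
\label{B3}
\int\ln H\,d\Pi=\KL(\overline\Pi\Vert\overline\Pi^*)+I(X_0:[Y_1]\,\vert\,Y_0)+I(X_1:[Y_0]\,\vert\,Y_1)\ .
\end{equation}

We claim that $\int H\,d\Pi^*\le1$. For fixed cells $C$ and $C'$, the Markov property of ${\bf Z}$ and then that of $Y$ give
\begin{align}
\bigl\langle P(Y_{-1}\in C\vert{\bf Z}_0)\,P(Y_2\in C'\vert{\bf Z}_1)\,\big\vert\,Y_0,Y_1\bigr\rangle
&=P(Y_{-1}\in C,\ Y_2\in C'\vert Y_0,Y_1)\nonumber\\
&=P(Y_{-1}\in C\vert Y_0)\,P(Y_2\in C'\vert Y_1)\ .
\end{align}
Hence $\langle b({\bf Z}_0,C)\,a({\bf Z}_1,C')\vert Y_0,Y_1\rangle\le1$ almost surely. Multiply this by $\phi(Y_1,Y_0)$ and by the indicator of $\{Y_1\in C,\ Y_0\in C'\}$, take expectations, and sum over $C$ and $C'$. The result is
\begin{equation}
\int H\,d\Pi^*=\bigl\langle\phi(Y_1,Y_0)\,a({\bf Z}_1,[Y_0])\,b({\bf Z}_0,[Y_1])\bigr\rangle\le\int\phi\,d\overline\Pi^*=1\ .
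\end{equation}

Jensen's inequality gives $\KL(\Pi\Vert\Pi^*)\ge\int\ln H\,d\Pi-\ln\int H\,d\Pi^*$. So $\KL(\Pi\Vert\Pi^*)$ is at least the right-hand side of Eq.~(\ref{B3}).

Finally, take a refining sequence of finite partitions that generates the Borel $\sigma$-field. The quantity $I(X_0:[Y_1]\vert Y_0)$ is the relative entropy of the law of $(X_0,Y_0,Y_1)$ with respect to $P(dx_0,dy_0)P(dy_1\vert y_0)$, both restricted to the $\sigma$-field of $(X_0,Y_0,[Y_1])$. Relative entropy is continuous along increasing $\sigma$-fields~\cite{Gray}, so this quantity increases to $I(X_0:Y_1\vert Y_0)$. The backward term is treated in the same way, and Eq.~(\ref{Gen}) follows. \qed

\section{Proof of Theorem~\ref{ThO}}
\label{AppC}

We add two hidden bits $u,v\in\{0,1\}$. The bit $v$ is a fast sensor of $Y$, and the bit $u$ is the time reversal of such a sensor. The invisibility of $u$ rests on an intertwining relation of the type introduced by Rogers and Pitman~\cite{RP1981}.

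{\it 1. Construction.} Choose strictly positive laws $\mu_y(u)$ and $\nu_y(v)$, and write $\mu_{\bf z}=\mu_y$ and $\nu_{\bf z}=\nu_y$. The reversed rates $W^*({\bf z},{\bf z}')=P({\bf z}')W({\bf z}',{\bf z})/P({\bf z})$ have the same escape rate $\lambda({\bf z})$ as $W$. Set
\begin{equation}
m_{\bf z}(u)=\sum_{{\bf z}'\ne{\bf z}}W({\bf z},{\bf z}')[\mu_{{\bf z}'}(u)-\mu_{\bf z}(u)]\ ,\qquad
n_{\bf z}(v)=\sum_{{\bf z}'\ne{\bf z}}W^*({\bf z},{\bf z}')[\nu_{{\bf z}'}(v)-\nu_{\bf z}(v)]\ ,
\end{equation}
so that $\sum_um_{\bf z}(u)=\sum_vn_{\bf z}(v)=0$. Each transition of the new chain changes only one of ${\bf z}$, $u$ and $v$, with rates
\begin{equation}
{\bf z}\to{\bf z}':\ W({\bf z},{\bf z}')\frac{\mu_{{\bf z}'}(u)}{\mu_{\bf z}(u)}\ ,\qquad
u\to u':\ \mu_{\bf z}(u')\Bigl[K-\frac{m_{\bf z}(u)}{\mu_{\bf z}(u)}\Bigr]\ ,\qquad
v\to v':\ K\nu_{\bf z}(v')-n_{\bf z}(v')\ .
\end{equation}
For large $K$ all flip rates are positive. With $(x,u,v)$ as the hidden state, the chain is then in ({\bf J}), and it is in ({\bf B}) if ${\bf Z}$ is.

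{\it 2. Stationary law.} Consider the law $P({\bf z})\mu_{\bf z}(u)\nu_{\bf z}(v)$. The net probability flows into $({\bf z},u,v)$ due to the three types of transition are, respectively,
\begin{equation}
\label{Flows}
P({\bf z})[\mu_{\bf z}(u)n_{\bf z}(v)-m_{\bf z}(u)\nu_{\bf z}(v)]\ ,\qquad
P({\bf z})m_{\bf z}(u)\nu_{\bf z}(v)\ ,\qquad
-P({\bf z})\mu_{\bf z}(u)n_{\bf z}(v)\ .
\end{equation}
To obtain the last two, one may include the terms $u'=u$ and $v'=v$, which cancel between inflow and outflow. The three flows sum to zero, so this law is stationary.

{\it 3. The signal is unchanged.} The pair $({\bf z},u)$ is a Markov chain by itself. Split its generator into blocks indexed by ${\bf z}$. The off-diagonal block $({\bf z},{\bf z}')$ maps the row vector $\mu_{\bf z}$ to $W({\bf z},{\bf z}')\mu_{{\bf z}'}$. By the second flow in Eq.~(\ref{Flows}), the diagonal block maps it to
\begin{equation}
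m_{\bf z}-\sum_{{\bf z}'\ne{\bf z}}W({\bf z},{\bf z}')\mu_{{\bf z}'}=-\lambda({\bf z})\mu_{\bf z}\ .
\end{equation}
Equation~(\ref{Path}), with ${\bf z}$ observed and $u$ hidden, thus reduces to the path density of the original chain. The laws of ${\bf Z}$ and of $Y$ are unchanged, and so is $\M$.

{\it 4. Rates.} The new stationary flux of a transition ${\bf z}\to{\bf z}'$ is $P({\bf z})W({\bf z},{\bf z}')\mu_{y'}(u)\nu_y(v)$. Hence $a_{yy'}$ is multiplied by $\mu_{y'}(u)/\mu_y(u)$, and $b_{yy'}$ by $\nu_y(v)/\nu_{y'}(v)$. The ratio of the forward to the backward flux is multiplied by the product of these two factors. By Eqs.~(\ref{Mem}), (\ref{TJ}) and~(\ref{EPJ}), the rates $\T$, $\T^\dag$ and $\si$ increase by $\tau$, $\tau^\dag$ and $\tau+\tau^\dag$, where
\begin{equation}
\tau=\sum_{y,y'}\bar q_{yy'}\KL(\mu_{y'}\Vert\mu_y)\ ,\qquad
\tau^\dag=\sum_{y,y'}\bar q_{yy'}\KL(\nu_y\Vert\nu_{y'})\ .
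\end{equation}
Take $\mu_y$ uniform except at one value $y_0$, where $\mu_{y_0}=(\eta,1-\eta)$. As $\eta$ decreases from $1/2$ to $0$, $\tau$ varies continuously from $0$ to $\infty$. The same choice for $\nu$ gives any value of $\tau^\dag$.

Transitions ${\bf z}\to{\bf z}'$ with $y'=y$ produce the same entropy as before. For each flip of $u$ or $v$, the forward and backward fluxes $j$ and $j'$ both equal $cK+O(1)$, with the same constant $c>0$. The flip therefore contributes $(j-j')\ln(j/j')=O(1/K)$. Thus $\sigma_{new}=\sigma+\tau+\tau^\dag+O(1/K)$, and it suffices to take $K$ large. \qed

\end{document}
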